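# Concave envelopes of signomial terms via matrix transformations

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an exact conic formulation for the concave envelope of a signomial term in $n$ variables, with arbitrary real exponents, over any box of the nonnegative orthant on which the term is defined. It consists of linear, semidefinite and operator relative entropy constraints. Its size does not depend on the box and is always at most $n^{O(\log n)}$. The size is polynomial in $n$ if the exponents lying in $(0,1)$ are bounded away from zero, and polynomial in $n$ and $q$ if they have a common denominator $q$.

**Keywords** Concave envelope · Signomials · Extended formulations · Operator relative entropy · Global optimization

**Mathematics Subject Classification** 90C26 · 90C25 · 90C22

## 1 Introduction

Global solvers bound a nonconvex expression by splitting it into simple pieces and relaxing each piece [14]. A common expression is the signomial term $\phi(x)=\prod_{i=1}^n x_i^{a_i}$ over a box. If no exponent lies in $(0,1)$, its concave envelope is polyhedral and known explicitly [17]. Exponents in $(0,1)$ generally make the envelope nonpolyhedral.

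For this case, Khajavirad, Michalek and Sahinidis [10] proposed to make $\phi$ concave by a univariate transformation and then to relax the transformation. For positive exponents, they proved that this reduces the maximum gap of the factorable relaxation when the lower bounds vanish or satisfy a proportionality condition. They also designed a recursive scheme that transforms groups of variables. In general, none of these overestimators is the envelope.

Later work includes cutting planes for signomial terms [18] and polyhedral relaxations based on discretization [20]. Exact descriptions are known for a monomial with bounded value over certain cones [4], and for a multilinear monomial over a box with at most one positive lower bound [13]. Scalar relative entropy certifies nonnegativity of a signomial with one negative coefficient [15]. This covers affine overestimators of $\phi$ with nonnegative coefficients, but positive lower bounds call for others (see Example 1). Finally, the envelope can be written as a disjunction over faces of the box, as in [11]. That formulation has exponential size in general, and we are not aware of an earlier general exact formulation of subexponential size.

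In this paper, we replace the scalar transformation by a logarithmic transformation of matrices and obtain the concave envelope itself. The size of the formulation is $n^{O(\log n)}$ for all exponents. It is $n^{O(1/\alpha)}$ if every exponent in $(0,1)$ is at least $\alpha$, and $(nq)^{O(1)}$ if these exponents are multiples of $1/q$. We assume no concave transformability and no relation among the bounds.

Several of our tools come from elsewhere. The lifting follows the reformulation-linearization technique [16]. Similar product inequalities, combined with semidefiniteness, are applied to submodular quadratics in [5]. Bach [2] bounds relative entropies from below by operator convex functions of moment matrices, and our variational formula is of the type due to Kosaki [12]. The link between nonnegative factorizations and extended formulations goes back to Yannakakis [19]. Goemans [8] used sorting networks to build such formulations, and Bazzi et al. [3] used Karchmer–Wigderson games [9] for weighted threshold functions. Our contribution is to prove that a matrix entropy relaxation is exact once it can express the solutions of certain transportation problems, and to construct solutions with few terms.

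Section 2 collects preliminary facts. In Sect. 3, we define the formulation and prove that it is exact. In Sect. 4, we bound its size and derive semidefinite approximations. Section 5 compares the envelope with the relaxations of [10].

## 2 Generating faces and relative entropy

Throughout the paper, $I=\{1,\dots,n\}$ with $n\ge2$, and $\phi=\prod_{i\in I}x_i^{a_i}$ with $a_i\neq0$. The domain is $\mathcal H=\prod_i[\underline x_i,\bar x_i]$, where $0\le \underline x_i<\bar x_i$, and $\underline x_i>0$ if $a_i<0$. Let $I_1=\{i:0<a_i<1\}$, $a(S)=\sum_{i\in S}a_i$ and $z^+=\max\{z,0\}$. We wish to describe
$$\Phi=\{(x,t)\in\mathcal H\times\mathbb R:\ t\le \operatorname{conc}\phi(x)\}.$$
Since $\phi$ is continuous and $\mathcal H$ is compact, the concave envelope $\operatorname{conc}\phi$ is the infimum of the affine overestimators of $\phi$.

For $i\notin I_1$, replace the convex factor $x_i^{a_i}$ by its secant. The new function is at least $\phi$. It is at most $\operatorname{conc}\phi$, because its value at $x$ is an average of values of $\phi$ at points with mean $x$. Hence the envelope is unchanged. After an invertible affine change of each variable and a scaling of $t$, we may therefore assume, until the end of Sect. 4, that
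$$0<a_i\le1,\qquad \mathcal H=\prod_{i\in I}[\beta_i,1],\qquad 0\le\beta_i<1. \tag{1}$$
The exponents in $I_1$ are not altered.

Let $\mathcal M$ be the family of inclusion-maximal sets $M\subseteq I_1$ with $a(M)\le1$. Let $\Sigma$ be the set of partitions $\sigma=(L,M,U)$ of $I$ with $M\in\mathcal M$, where empty parts are allowed. Denote by $\mathcal H_\sigma$ the face on which $x_j=\beta_j$ for $j\in L$ and $x_j=1$ for $j\in U$.

**Lemma 1** *The set $\Phi$ is the convex hull of the points $(x,t)$ with $x\in\bigcup_{\sigma\in\Sigma}\mathcal H_\sigma$ and $t\le\phi(x)$.*

*Proof* The union is compact and contains all vertices, so this hull is closed and projects onto $\mathcal H$. It thus suffices to show that, for every affine $\ell$, the union contains a maximizer of $\phi-\ell$ over $\mathcal H$.

Choose a maximizer for which the set $S$ of coordinates strictly between their bounds is smallest. Multiply these coordinates by a common factor $s$. If $a(S)\ge1$, then $\phi-\ell$ is convex in $s$, and an extreme feasible value of $s$ gives a maximizer with smaller $S$. Thus $a(S)<1$, and $S$ is contained in a member of $\mathcal M$. □

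Next, let $V$ be a space of real functions on $\Sigma$ that contains the constant $1$. Fixing a basis, we identify symmetric bilinear forms on $V$ with matrices. The *operator relative entropy cone* is
$$\mathcal K=\operatorname{cl}\left\{(P,Q,H):\ P,Q\succ0,\ \ H\succeq-P^{1/2}\log\left(P^{-1/2}QP^{-1/2}\right)P^{1/2}\right\}.$$
It is a convex cone (see [7] and [6, Sect. 3.2]). Taking limits of proportional positive definite matrices shows that
$$\big(zG,\ yG,\ z\log(z/y)\,G\big)\in\mathcal K \tag{2}$$
for $G\succeq0$ and $z,y>0$. The same holds for $z=0$ and $y\ge0$, with third entry zero.

For $P,Q\succeq0$, define $D(P,Q)=\int_0^\infty D_\tau(P,Q)\,\mathrm d\tau$, where
$$D_\tau(P,Q)=\frac{P(1,1)}{1+\tau}-\min_{v\in V}\left\{\frac{P(v,v)}{\tau}+Q(1-v,1-v)\right\}. \tag{3}$$
Clearly, $D$ is nonincreasing in $Q$. Diagonalize $P$ and $Q$ simultaneously by congruence, and let $z_k$ and $y_k$ be the contributions of the $k$th coordinate to $P(1,1)$ and $Q(1,1)$. Then
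$$D_\tau=\sum_{k:\,z_k>0}\left(\frac{z_k}{1+\tau}-\frac{z_ky_k}{z_k+\tau y_k}\right),\qquad D=\sum_{k:\,z_k>0} z_k\log\frac{z_k}{y_k}. \tag{4}$$
Consequently,
$$(P,Q,H)\in\mathcal K\quad\Longrightarrow\quad H(1,1)\ge D(P,Q). \tag{5}$$
For $P,Q\succ0$, this follows from (4) by diagonalizing $P^{-1/2}QP^{-1/2}$. It extends to the closure by Fatou's lemma. Indeed, $D_\tau$ is lower semicontinuous, and the choice $v=\tau/(1+\tau)$ gives $D_\tau\ge(P(1,1)-Q(1,1))/(1+\tau)^2$.

A linear functional $P$ on the span of the products $uv$, $u,v\in V$, will be identified with the form $(u,v)\mapsto P(uv)$.

**Lemma 2** *Let $s_1,\dots,s_m\in V$. Let $P$ and $Q$ be linear functionals that are nonnegative on $v^2$ for all $v\in V$, and on $s_k(1-s_j)$ for all $j,k$. Given $0<W_0\le\dots\le W_m$ and a function $h$ on $(0,\infty)$, put*
$$[h]=h(W_0)+\sum_{k=1}^m s_k\big(h(W_k)-h(W_{k-1})\big)\in V.$$
*Then $D(P,Q)\ge P(1+[\log])-Q([\mathrm{id}])$.*

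*Proof* With $\Delta_k=h(W_k)-h(W_{k-1})$, direct expansion gives
$$[h^2]-[h]^2=\sum_{j,k}\Delta_j\Delta_k\,s_{\max\{j,k\}}\big(1-s_{\min\{j,k\}}\big).$$
If $h$ is monotone, $P$ and $Q$ are nonnegative on this expression. Apply this to $h(W)=\tau/(W+\tau)$ and to $1-h$, and take $v=[h]$ in (3). Since $1-v=[1-h]$, we obtain
$$D_\tau(P,Q)\ge P\left(\left[\frac1{1+\tau}-\frac{\tau}{(W+\tau)^2}\right]\right)-Q\left(\left[\frac{W^2}{(W+\tau)^2}\right]\right).$$
The two bracketed functions of $W$ integrate over $\tau\in(0,\infty)$ to $1+\log W$ and $W$, respectively. □

## 3 Convexification via matrix transformation

Let $\bar I=I\cup\{0\}$ and $x_0=\beta_0=1$. Define the following functions of $\sigma=(L,M,U)$:
$$\chi^L_i=\mathbb 1[i\in L],\quad \chi_i^U=\mathbb 1[i\in U],\quad w_i=a_i\mathbb 1[i\in M]\quad(i\in I),\qquad w_0=1-a(M).$$
Note that $\sum_{i\in\bar I}w_i=1$. For positive $t$ and positive $x\in\mathcal H_\sigma$, taking logarithms turns $t\le\phi(x)$ into
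$$\sum_{i\in\bar I}w_i\,t\log(t/x_i)\le t\sum_{j\in I}a_j\chi_j^L\log\beta_j. \tag{6}$$
We will impose (6) for all faces at once, by replacing $w_it$ and $w_ix_i$ with moment matrices over a space $V$. We first construct this space.

### 3.1 Transportation plans

**Definition 1** Let $M\in\mathcal M$ and $T\subseteq I$. A *plan* for $(M,T)$ is a nonnegative matrix $\pi(M,T)$, with rows indexed by $\bar I\cup\{*\}$ and columns by $I\cup\{*\}$, such that:

- row $i\in I$ sums to $a_i\mathbb 1[i\in M\setminus T]$, row $0$ to $1-a(M)$, and row $*$ to $(a(T)-1)^+$;
- column $j\in I$ sums to $a_j\mathbb 1[j\in T\setminus M]$, and column $*$ to $(1-a(T))^+$.

A family $\mathcal G$ of nonnegative functions on $\mathcal M$ is *sufficient* if $1\in\mathcal G$ and plans can be chosen so that every function $\pi_{ij}(\cdot,T)$ is a nonnegative combination of members of $\mathcal G$. We denote by $\rho$ the least cardinality of a sufficient family.

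Plans exist, since the row sums and the column sums both add up to $\max\{1,a(T)\}-a(M\cap T)$. Moreover, $\pi_{**}=0$.

Fix a sufficient family $\mathcal G$ of cardinality $\rho$ and view its members as functions on $\Sigma$. Let $w_i^\dagger$ equal $1/w_i$ where $w_i>0$, and zero elsewhere. Let $\mathcal F$ consist of all products $\lambda gg'\chi$ with
$$\lambda\in\{1,\ w_i,\ w_i^\dagger,\ 1-w_iw_i^\dagger:\ i\in\bar I\},\qquad g,g'\in\mathcal G,\qquad \chi\in\{1,\chi_j^L,\chi_j^U:\ j\in I\}.$$
Thus $|\mathcal F|=O(n^2\rho^2)$. Let $V$ be the span of $\mathcal F$ and $V_+$ its conic hull. We call $s\in V$ a *fraction* if $s\in V_+$ and $1-s\in V_+$.

**Lemma 3** *There are fractions $e_T$, $T\subseteq I$, with the following property. For every $T\subseteq I$ and every $b\in\{0,1\}\cup\{e_{T'}:T'\subseteq I\}$, there are fractions $s_i$, $i\in\bar I\setminus T$, such that*
$$\sum_{i\in\bar I\setminus T}w_is_i=\sum_{j\in T}a_j\chi_j^U+(1-a(T))^+\,b-(a(T)-1)^+\,e_T. \tag{7}$$

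*Proof* Write $\pi=\pi(\cdot,T)$. If $\pi_{ij}>0$ with $j\in I$, then $j\notin M$, and so $\chi_j^L+\chi_j^U=1$. Set $e_T=0$ if $a(T)\le1$. Otherwise, set
$$e_T=\frac{\sum_{j\in I}\pi_{*j}\chi_j^U}{a(T)-1},\qquad\text{so that}\qquad 1-e_T=\frac{\sum_{j\in I}\pi_{*j}\chi_j^L}{a(T)-1}.$$
Hence, for every admissible $b$, both $b$ and $1-b$ are nonnegative combinations of products $g\chi$.

For $i\in\bar I\setminus T$, row $i$ sums to $w_i$. Define
$$s_i=w_i^\dagger\Big(\sum_{j\in I}\pi_{ij}\chi^U_j+\pi_{i*}b\Big).$$
Then
$$1-s_i=(1-w_iw_i^\dagger)+w_i^\dagger\Big(\sum_{j\in I}\pi_{ij}\chi^L_j+\pi_{i*}(1-b)\Big),$$
so $s_i$ is a fraction. Summing $w_is_i$ over $i$ and using the column sums yields (7). □

### 3.2 The formulation and its exactness

Let $\mathcal P$ be the cone of linear functionals on $\operatorname{span}\{ff'f'':f,f',f''\in\mathcal F\}$ that are nonnegative on all these products and on $w_iv^2$ for all $i\in\bar I$, $v\in V$. It is defined by at most $|\mathcal F|^3$ linear inequalities and $n+1$ linear matrix inequalities.

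The auxiliary variables are functionals $Y,Z,X_1,\dots,X_n$ and symmetric forms $H_0,\dots,H_n$ on $V$. Put $Y_0=Y$ and $Y_i=\beta_iY+(1-\beta_i)X_i$ for $i\in I$. For $i\in\bar I$, define the forms
$$\hat Z_i(u,v)=Z(w_iuv),\qquad \hat Y_i(u,v)=Y_i(w_iuv).$$
The formulation is as follows:
$$Y(1)=1,\qquad Z,\ X_i,\ Y-X_i\in\mathcal P\qquad(i\in I), \tag{8}$$
$$x_i=\beta_i+(1-\beta_i)\big(Y(\chi_i^U)+X_i(w_i)/a_i\big)\qquad(i\in I), \tag{9}$$
$$(\hat Z_i,\hat Y_i,H_i)\in\mathcal K\quad(i\in\bar I),\qquad \sum_{i\in\bar I}H_i(1,1)\le\Lambda(Z), \tag{10}$$
$$t\le Z(1), \tag{11}$$
where $\Lambda(Z)=\sum_{j\in I}a_jZ(\chi_j^L)\log\beta_j$. If $\beta_j=0$, we omit the $j$th term of $\Lambda$ and include the equation $Z(\chi_j^L)=0$ in (8).

The next proposition is the main step. The tolerance $\eta$ will be used in Sect. 4.

**Proposition 1** *Suppose that (8) and (9) hold, and that $\sum_{i\in\bar I}D(\hat Z_i,\hat Y_i)\le\Lambda(Z)+\eta$ for some $\eta\ge0$. Then $x\in\mathcal H$ and $Z(1)\le\operatorname{conc}\phi(x)+\eta$.*

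*Proof* By (8), $Y\in\mathcal P$ and $0\le Y(\chi_i^U)+X_i(w_i)/a_i\le Y(1-\chi_i^L)\le1$. Hence $x\in\mathcal H$. Let $\ell$ be an affine overestimator of $\phi$. We must show that $Z(1)\le\ell(x)+\eta$.

We may assume that all $\beta_j>0$. Otherwise, replace each zero bound by a small $\varepsilon>0$ and keep $Y,Z,X_i$. The corresponding $Y_j$ increases by $\varepsilon(Y-X_j)\in\mathcal P$, and $\Lambda(Z)$ does not change. Thus the hypotheses hold for the smaller box, and the point given by (9) tends to $x$ as $\varepsilon\to0$.

We may also assume that $\ell(y)=c+\sum_ia_i\theta_iy_i$ with all $\theta_i>0$. Indeed, since $\phi$ is nondecreasing, fixing $y_i=1$ in a term of $\ell$ with negative slope gives a smaller overestimator. We can then add an arbitrarily small multiple of $\sum_iy_i$.

*Step 1: an inequality along a monotone path.* Let $\underline\phi=\phi(\beta)$ and $J_i=(\theta_i\beta_i,\theta_i)$. Choose an interval $R=[\underline r,\bar r]\subset(0,\infty)$ containing $\underline\phi$, $1$ and all $J_i$. For $r\in R$, put $T(r)=\{i\in I:r\in J_i\}$ and $A(r)=a(T(r))$. Define measures $\mu,\nu$ on $R$ and a constant $\kappa$ by
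$$\mathrm d\mu=(1-A(r))^+\frac{\mathrm dr}r,\qquad \mathrm d\nu=(A(r)-1)^+\frac{\mathrm dr}r,\qquad \kappa=\log(\underline\phi/\underline r)\ge0.$$
Let $y_i(r)$ be the point of $[\beta_i,1]$ nearest to $r/\theta_i$. Then
$$\ell(y(r))=\ell(\beta)+\int_{\underline r}^rA(u)\,\mathrm du,\qquad \log\frac{\phi(y(r))}r=\kappa+\int_{\underline r}^r(A(u)-1)\frac{\mathrm du}u. \tag{12}$$
Substituting these expressions into $\ell\ge\phi\ge r(1+\log(\phi/r))$ gives
$$\ell(\beta)-\underline r\ \ge\ r\kappa+\int_R(r-u)^+\,\mathrm d(\nu-\mu)(u),\qquad r\in R. \tag{13}$$

*Step 2: choice of fractions.* Let $T_1,\dots,T_m$ be the values taken by $T(r)$, ordered so that the numbers $p_k=Y(e_{T_k})\in[0,1]$ are nonincreasing. Set $p_0=1$ and $p_{m+1}=0$. For $k=0,\dots,m$, let $S_k=\{r\in R:T(r)\in\{T_1,\dots,T_k\}\}$.

By (12) at $r=\bar r$, we have $\mu(R)-\nu(R)=\kappa+\log\bar r\ge\kappa$. Hence there are points $r_0\le\dots\le r_m$ in $R$ with
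$$\mu([\underline r,r_k])=\kappa+\nu(S_k).$$
Put $e(r)=e_{T(r)}$. Let $b(r)$ equal $1$ for $r\le r_0$, $e_{T_k}$ for $r_{k-1}<r\le r_k$, and $0$ for $r>r_m$. Then, as functions on $\Sigma$,
$$\int b\,\mathrm d\mu-\int e\,\mathrm d\nu=\kappa. \tag{14}$$
In (13), take $r=r_k$ and use $\int(r_k-u)^+\mathrm d\nu\ge\int_{S_k}(r_k-u)\,\mathrm d\nu$. The multiples of $r_k$ cancel, leaving
$$\underline r+\int_{[\underline r,r_k]}u\,\mathrm d\mu-\int_{S_k}u\,\mathrm d\nu\le\ell(\beta).$$
Averaging these inequalities with the weights $p_k-p_{k+1}$, $k=0,\dots,m$, we obtain
$$\underline r+\int r\,Y(b(r))\,\mathrm d\mu-\int r\,Y(e(r))\,\mathrm d\nu\le\ell(\beta). \tag{15}$$
Let $s_i(r)$, $i\in\bar I\setminus T(r)$, be the fractions that Lemma 3 assigns to $T(r)$ and $b(r)$. They are piecewise constant in $r$, with finitely many pieces.

*Step 3: bounding each entropy.* Set $\theta_0=\underline r$, $J_0=\emptyset$ and $y_0(r)=1$, and fix $i\in\bar I$. The nondecreasing function $W(r)=r/y_i(r)$ equals $r/\beta_i$ for $r\le\theta_i\beta_i$, equals $\theta_i$ on $J_i$, and equals $r$ for $r\ge\theta_i$.

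Extend $s_i$ by zero on $J_i$, and split $R$ into finitely many intervals on which it is constant. Apply Lemma 2 to $\hat Z_i$ and $\hat Y_i$, with the values of $s_i$ on these intervals and the values of $W$ at their endpoints. Its hypotheses hold because $Z,Y_i\in\mathcal P$ and the $s_i(r)$ are fractions. We get
$$D(\hat Z_i,\hat Y_i)\ge Z(w_i)+Z(w_i[\log]_i)-Y_i(w_i[\mathrm{id}]_i), \tag{16}$$
where
$$[\log]_i=\log\frac{\underline r}{\beta_i}+\int_{R\setminus J_i}s_i\frac{\mathrm dr}r,\qquad [\mathrm{id}]_i=\theta_i-\frac1{\beta_i}\int_{\underline r}^{\theta_i\beta_i}(1-s_i)\,\mathrm dr+\int_{\theta_i}^{\bar r}s_i\,\mathrm dr.$$
Since $Y_i-\beta_iY$ and $Y-Y_i$ belong to $\mathcal P$,
$$Y_i(w_i[\mathrm{id}]_i)\le\theta_i(Y_i-\beta_iY)(w_i)+Y\Big(w_i\Big(\underline r+\int_{R\setminus J_i}s_i\,\mathrm dr\Big)\Big). \tag{17}$$

*Step 4: summation.* Integrate (7) against $\mathrm dr/r$ and use (14). This gives
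$$\sum_{i\in\bar I}w_i[\log]_i=\log\underline r+\kappa-\sum_{j\in I}(w_j+a_j\chi_j^U)\log\beta_j=\sum_{j\in I}a_j\chi_j^L\log\beta_j.$$
The value of $Z$ on this function is $\Lambda(Z)$. Next, sum (17) over $i$, integrate (7) against $\mathrm dr$, and use (15) and (9):
$$\sum_{i\in\bar I}Y_i(w_i[\mathrm{id}]_i)\le\sum_{j\in I}\theta_j(1-\beta_j)\big(X_j(w_j)+a_jY(\chi_j^U)\big)+\ell(\beta)=\ell(x).$$
Summing (16) now yields $\Lambda(Z)+\eta\ge Z(1)+\Lambda(Z)-\ell(x)$, as required. □

**Proposition 2** *The projection of (8)–(11) onto the variables $(x,t)$ is $\Phi$.*

*Proof* By (5) and Proposition 1, the projection is contained in $\Phi$. Since it is convex, it remains to show that it contains the points of Lemma 1.

Let $x\in\mathcal H_\sigma$. Let $Y$ be evaluation at $\sigma$, and put
$$Z=\phi(x)Y,\qquad X_i=\frac{x_i-\beta_i}{1-\beta_i}\,Y.$$
Then (8) and (9) hold, and so does (11) for $t\le\phi(x)$. With $G(u,v)=u(\sigma)v(\sigma)$, we have $\hat Z_i=w_i(\sigma)\phi(x)G$ and $\hat Y_i=w_i(\sigma)x_iG$. Choose $H_i$ by (2). If $\phi(x)>0$, the inequality in (10) is (6) at $t=\phi(x)$. If $\phi(x)=0$, both of its sides vanish. □

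## 4 Size of the formulation

It remains to bound $\rho$. We use the theorem of Ajtai, Komlós and Szemerédi [1] that, for every $K\ge2$, some comparator network of depth $O(\log K)$ sorts $K$ inputs.

**Proposition 3** *The following bounds hold, with absolute implied constants.*

(i) *If $\alpha\in(0,1]$ and $a_i\ge\alpha$ for all $i\in I_1$, then $\rho\le1+(n+1)^{\lfloor1/\alpha\rfloor}$.*

(ii) *If $q$ is a positive integer with $qa_i\in\mathbb Z$ for all $i\in I_1$, then $\rho\le(nq)^{O(1)}$.*

(iii) *In all cases, $\rho\le n^{O(\log n)}$.*

*Proof* We repeatedly use the following observation. Suppose that a nonnegative function of $(M,T)$ depends on $M$ only through a fixed function of $M$ with at most $N$ values. Then, for each $T$, it is a nonnegative combination of the same $N$ indicator functions. Part (i) follows, since every $M\in\mathcal M$ has at most $\lfloor1/\alpha\rfloor$ elements.

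For the other parts, keep $\mathcal M$ fixed and consider any $a\in[0,1]^n$ such that $qa$ is integral and $a(M)\le1$ for all $M\in\mathcal M$. A *unary block* consists of $nq$ cells of weight $1/q$. A *binary block* consists of cells of weights $2^k/q$, $0\le k<\lceil\log_2(nq+1)\rceil$. In either type, encode each multiple $z\in[0,n]$ of $1/q$ by a fixed 0–1 string $\langle z\rangle$ whose ones have total weight $z$. Using $n+3$ blocks of one type, define strings $u=u(M)$ and $v=v(T)$ as follows.

| Block | $u$ | $v$ |
|---|---|---|
| $i\in I$ | $\langle a_i\mathbb 1[i\in M]\rangle$ | $\langle a_i\mathbb 1[i\in T]\rangle$ |
| row $0$ | $\langle1-a(M)\rangle$ | zeros |
| row $*$ | ones | complement of $\langle(a(T)-1)^+\rangle$ |
| column $*$ | zeros | $\langle(1-a(T))^+\rangle$ |

Call a cell positive or negative according to the sign of $u-v$. In each block, the positive cells weigh the prescribed row sum and the negative cells weigh the prescribed column sum. Hence any transportation of the weight of the positive cells onto the negative cells gives a plan, after summing over blocks.

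*Part (ii).* Use unary blocks, with $K=(n+3)nq$ cells in total. The strings $u$ and $v$ have equally many ones. Run both through a sorting network of depth $\Delta=O(\log K)$. The comparators cut the wires into segments, and we give each segment the sign of the difference between the two runs. All final segments have sign zero.

A comparator preserves the sum of the signs. Its two outputs cannot have opposite nonzero signs, because they are sorted in both runs. If its inputs have opposite nonzero signs, its outputs are therefore zero, and we link the two inputs. Otherwise, its nonzero inputs and nonzero outputs agree in number and sign, and we link them in order.

Starting at a positive cell, the links lead forward to a comparator with opposite inputs, and then backward to a negative cell. These paths define a bijection between the positive and the negative cells. Send weight $1/q$ along each path.

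A path visits fewer than $2\Delta$ comparators, so there are at most $K3^{2\Delta}$ possible routes. Whether a given route is used depends on $u$ only through the inputs of its comparators, which take at most $2^{4\Delta}$ values. Thus $\rho\le1+K\cdot144^{\Delta}=(nq)^{O(1)}$.

*Part (iii).* First suppose that $q\le n!$. Use binary blocks, with $K=O(n^2\log n)$ cells in total, and list all cells by nondecreasing weight. For a set $C$ of consecutive cells, let $u(C)$ and $v(C)$ be the total weights of the ones in $C$, and put $\delta(C)=u(C)-v(C)$.

Let $C$ be a prefix whose last cell has weight $\omega$. The value of $\delta$ on the whole list is zero, and all later weights are multiples of $\omega$. So $\delta(C)$ is a multiple of $\omega$, and
$$\delta(C)=\omega\big(\lfloor u(C)/\omega\rfloor-\lfloor v(C)/\omega\rfloor\big).$$
Since $u(C)<2(n+3)\omega$, the number $\delta(C)$ depends on $M$ only through an integer with at most $2n+6$ values.

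Build a balanced binary tree of intervals over the list, of depth $\Delta=\lceil\log_2K\rceil$, and process it from the leaves. We maintain that the weight not yet transported in a processed node $C$ lies on cells of one sign and totals $|\delta(C)|$. If the children $C',C''$ of a node have opposite signs, transport the amount $\min\{|\delta(C')|,|\delta(C'')|\}$ between them. Divide this amount among pairs of cells in proportion to the products of their remaining weights.

At each node, the remaining weight of a cell is multiplied by a factor determined by $\delta(C')$ and $\delta(C'')$. Hence the amount sent between two given cells is determined by the values of $\delta$ on the two leaves, their ancestors below the root, and the siblings of these nodes. These are at most $4\Delta$ intervals, each a difference of two prefixes. We obtain a sufficient family of cardinality at most
$$1+K^2(2n+6)^{8\Delta}=n^{O(\log n)}.$$

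For real exponents, we use a classical argument from threshold logic. Consider the polytope of all $a'\in[0,1]^n$ such that, for every $S\subseteq I$,
$$a'(S)\le1\ \text{ if } a(S)\le1,\qquad a'(S)\ge1\ \text{ if }a(S)>1.$$
It contains $a$, so $a$ is a convex combination of at most $n+1$ of its vertices. By Cramer's rule, each vertex has a common denominator of at most $n!$, and the preceding construction applies to it. For fixed $(M,T)$, the row and column sums in Definition 1 are affine on this polytope. The same convex combination of the plans for the vertices is therefore a plan for $a$, and the union of their families is sufficient. □

We can now state the main result for the original, unnormalized term. By *size*, we mean the total number of scalar variables, linear constraints, and entries of the matrices in conic constraints.

**Theorem 1** *Let $\phi=\prod_{i=1}^nx_i^{a_i}$, $n\ge2$, have nonzero real exponents. Let $\mathcal H$ be a full-dimensional box in the nonnegative orthant, with $\underline x_i>0$ whenever $a_i<0$. Then the hypograph of the concave envelope of $\phi$ over $\mathcal H$ is the projection of a set defined by linear constraints, $O(n^2)$ linear matrix inequalities and $n+1$ operator relative entropy constraints. The size of this description is at most*

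(i) *$n^{O(1/\alpha)}$, if every exponent in $(0,1)$ is at least $\alpha\in(0,1]$;*

(ii) *$(nq)^{O(1)}$, if every exponent in $(0,1)$ is a multiple of $1/q$, for a positive integer $q$;*

(iii) *$n^{O(\log n)}$, for all exponents.*

*The implied constants are absolute.*

*Proof* Normalize as in (1) and apply Proposition 2. All matrices have order at most $|\mathcal F|=O(n^2\rho^2)$, and there are $O(n|\mathcal F|^3)$ variables and linear constraints. The bounds follow from Proposition 3. □

*Remark 1* For fixed $M$, each member of $\mathcal F$ is affine in $\chi^U$. Hence the order of the matrices is also at most $(n+1)|\mathcal M|$. In particular, it is at most $n+1$ when $a(I_1)\le1$.

The entropy constraints can be approximated by semidefinite ones. We follow the quadrature approach of Fawzi, Saunderson and Parrilo [6].

**Corollary 1** *Assume (1) with $\beta_{\min}=\min_i\beta_i>0$, and let $0<\varepsilon<1/2$. There is a projected spectrahedron that contains $\Phi$ and is contained in $\Phi+(0,\varepsilon)$. Its size satisfies the bounds of Theorem 1, multiplied by $O(\log^2(1/(\varepsilon\beta_{\min})))$.*

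*Proof* Add the constraints $Z(1)\le1$ and $\beta_{\min}\hat Z_i\preceq\hat Y_i$, $i\in\bar I$. They hold at the points constructed in Proposition 2. A term of $D_\tau$ in (4), with $W=z/y\le1/\beta_{\min}$, equals
$$z\Big(\frac1{1+\tau}-\frac1{W+\tau}\Big)=\frac{z(z-y)}{(1+\tau)(z+\tau y)}.$$
Its absolute value is at most $(z+y)\min\{1,1/(\beta_{\min}\tau^2)\}$.

Define $\tilde D$ by restricting the integral to $[2^{-K},2^K]$ and applying the $K$-point Gauss–Legendre rule on each dyadic interval $[s,2s]$. This rule has positive weights and is exact for polynomials of degree below $2K$. On $[s,2s]$, for any $W\ge0$, the function $1/(W+\tau)$ exceeds its Taylor polynomial of degree $2K-1$ at $3s/2$ by an amount in $[0,9^{-K}/s]$. Its quadrature error is therefore at most $9^{-K}$. Since $\sum_i(\hat Z_i(1,1)+\hat Y_i(1,1))\le2$, we obtain
$$\sum_{i\in\bar I}\big|D(\hat Z_i,\hat Y_i)-\tilde D(\hat Z_i,\hat Y_i)\big|\le2\big(2^{-K}(1+1/\beta_{\min})+4K9^{-K}\big)\le\varepsilon/2$$
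for some $K=O(\log(1/(\varepsilon\beta_{\min})))$.

Replace (10) by $\sum_i\tilde D(\hat Z_i,\hat Y_i)\le\Lambda(Z)+\varepsilon/2$. By (3) and a Schur complement, the epigraph of each $D_\tau$ is one linear matrix inequality of order $\dim V+1$, and $\tilde D$ uses $2K^2$ values of $\tau$. The projection of the new system contains the points of Lemma 1, and hence $\Phi$. Proposition 1 with $\eta=\varepsilon$ gives the other inclusion. □

## 5 Comparison with factorable and transformation relaxations

As in [10], denote the factorable, transformation and recursive overestimators by $\tilde\phi^S$, $\tilde\phi^G$ and $\tilde\phi^{RT}$. The last one depends on a partition of the variables. The envelope is at least as tight as each of them. The following example shows that it can be strictly tighter than all of them together.

*Example 1* Consider $\phi=\sqrt{x_1x_2x_3}$ over $[1,16]\times[1,4]^2$. Since $(4-x_2)(x_3-1)\ge0$,
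$$\phi\le\tfrac12(x_1+x_2x_3)\le\tfrac12(x_1+x_2+4x_3-4).$$
Equality holds at $(1,1,1)$, $(4,4,1)$ and $(16,4,4)$. At their centroid $(7,3,2)$, the envelope is therefore $7$, while $\phi\approx6.48$. At this point, $\tilde\phi^G\approx7.94$, and $\tilde\phi^S>8.33$ for every order of the variables. The three partitions into a pair and a singleton give $\tilde\phi^{RT}\approx7.90$, $7.22$ and $8.44$.

The improvement in the *total gap*, the integral of the difference between an overestimator and $\phi$, can grow without bound.

**Proposition 4** *Let $\phi=\sqrt{x_1\cdots x_n}$ over $[0,1]^n$, $n\ge3$. The total gap of $\operatorname{conc}\phi$ is at most $2/(n+1)$. For any one partition of the variables, the total gap of $\tilde\phi=\min\{\tilde\phi^S,\tilde\phi^G,\tilde\phi^{RT}\}$ is $\Omega(1/(\sqrt n\log n))$, uniformly in the partition.*

*Proof* Every $\sqrt{x_ix_j}$ with $i\ne j$ is a concave overestimator. Hence $\operatorname{conc}\phi$ is at most the second smallest coordinate, whose integral is $2/(n+1)$.

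On this box, Eqs. (25), (26) and (40) of [10] express $\tilde\phi$ as a minimum of at most $2n+1$ functions. Each such function $f$ is either some $\sqrt{x_i}$ or the geometric mean of $k\ge2$ variables. For $1<p<2$, the integral of $f^{-p}$ is $(1-p/2)^{-1}$ or $(1-p/k)^{-k}$, and both are at most $(1-p/2)^{-2}$. By Jensen's inequality,
$$\int\tilde\phi\ \ge\ \Big(\int\tilde\phi^{-p}\Big)^{-1/p}\ \ge\ \big((2n+1)(1-p/2)^{-2}\big)^{-1/p}.$$
Take $p=2-1/\log n$ and note that $\int\phi=(2/3)^n$. □

## 6 Conclusions

A logarithmic transformation of moment matrices gives the exact concave envelope of a signomial term over a nonnegative box. The formulation has polynomial size when the exponents in $(0,1)$ are bounded away from zero or have a polynomially bounded common denominator. For unrestricted real exponents, we have proved only a quasi-polynomial bound. A polynomial bound on $\rho$ would remove this distinction.

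Our bounds concern the size of a formulation with real coefficients. The polynomials can have high degree, especially when sorting networks are used, and we make no claim about performance in a solver. The convex envelope is not treated here.
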